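# One Policy for All Law-Invariant Coherent Risk Measures: A Constant-Factor Approximation for Continuous Multistage Capacity Planning with Independent Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic capacity planning in which acquired capacity is maintained until the end of the horizon and risk is measured on the total cost. Suppose that capacity is divisible and that the stages are independent, each with an explicitly listed finite distribution. We give a deterministic policy that takes no risk parameter as input and runs in polynomial time, although the scenario tree is exponentially large. Its value-at-risk is within a factor 38 of the multistage optimum at every confidence level in $[1/2,1]$. It is also within a factor 48 of the optimum for every law-invariant coherent risk measure. The same factors hold at every node against every continuation, with sunk costs counted, so the policy is approximately time consistent. For integer capacity, the bounds hold up to the additive cost of maintaining one unit of each resource. The policy solves convex two-stage models, and does so again only when its current plan overruns a budget. On arbitrary finite scenario trees, with divisible or integer capacity, we prove that a policy with factor 6 exists, without a running-time guarantee. Constant losses are unavoidable even with independent stages. In some instances no policy beats $4/3$ at two given confidence levels, and estimating the optimal worst-case cost within $2-\varepsilon$ is NP-hard.

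**Keywords:** multistage stochastic programming; capacity planning; value-at-risk; law-invariant risk measures; time consistency; approximation algorithms

## 1 Introduction

Capacity planning asks when and where to acquire resources in order to serve uncertain demand. A two-stage model fixes the acquisitions in advance, whereas a multistage model lets them respond to observations. Huang and Ahmed (2009) bounded the gap between the two models for expected cost. Yu and Shen (2024) bounded it for a model with per-period maintenance costs, using the expected conditional risk measures (ECRMs) of Homem-de-Mello and Pagnoncelli (2016). They also gave an algorithm whose additive error is the cost of maintaining one unit of each resource, and they proposed the comparison under other risk measures as future work.

Three difficulties remain for a risk-averse planner. The algorithms just mentioned solve a linear program (LP) on the entire scenario tree, whose size is exponential in the horizon even when the stages are independent. The risk measure must be chosen in advance. Finally, measures of total cost such as value-at-risk (VaR) and conditional value-at-risk (CVaR) are time inconsistent, so the planner may later want to abandon an optimal policy. Among law-invariant coherent measures, only the expectation and the worst case avoid this defect (Kupper and Schachermayer, 2009; Shapiro, 2012).

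Earlier work addresses parts of these difficulties. Stochastic dual dynamic programming (Pereira and Pinto, 1991) exploits stagewise independence, but its general complexity bounds are exponential in the state dimension (Lan, 2022). For expected cost, Truong and Roundy (2011) obtained 2-approximations for particular lost-sales production models with correlated demand. Swamy and Shmoys (2012) and Byrka and Srinivasan (2018) treated covering problems with a fixed number of stages. Cetin et al. (2025) and Zhang and Jaillet (2025) handled long horizons for expected objectives, with an additive error proportional to the horizon.

For risk measures, So et al. (2009) approximated two-stage CVaR problems. Swamy (2011) approximated two-stage quantile problems in a sampling model, with a small violation of the probability constraint and running time polynomial in the reciprocal of the tail probability. Online covering algorithms (Buchbinder and Naor, 2009) give scenario-wise guarantees and hence serve all risk measures at once, but they lose a logarithmic factor.

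We resolve all three difficulties, up to a constant factor, for divisible capacity and independent stages with explicit finite distributions (Theorem 3 and Corollary 1). First, our running time is polynomial in the horizon and in all other input dimensions. Second, one policy is near-optimal for every law-invariant coherent measure and for the nonconvex objective $\mathrm{VaR}_\alpha$ at every $\alpha\ge1/2$. The level $\alpha$ is not relaxed and may be exponentially close to one. Third, the guarantees hold conditionally at every node. We know of no earlier polynomial-time approximation for this problem, even for a single given VaR or CVaR objective, whose ratio is independent of the horizon, the number of resources and the level $\alpha\ge 1/2$.

The main step compares an arbitrary multistage policy with a two-stage plan. We restart the policy on a simulated history whenever it is about to exceed its budget. This converts one probability bound into a bound on all exponential moments, which a minimax argument transfers to a two-stage plan. The maintenance-cost structure of Yu and Shen is essential, because it makes postponing a purchase harmless.

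Several ingredients have precedents. Truncation combined with exponential moments was used by Kleinberg et al. (2000), and Nemirovski and Shapiro (2006) used such moments to approximate chance constraints conservatively. Resampling from the law conditioned on survival is the Fleming–Viot mechanism (Burdzy et al., 2000). Base purchases supplemented by purchases on arrival are standard in stochastic covering (see Gupta et al., 2023). Our budget rule is a form of the doubling method of online computation (Azar et al., 1993; Chrobak et al., 2008).

Section 2 formulates the problem. Section 3 analyzes re-planning on general trees. Section 4 gives the polynomial-time algorithm and the hardness result, and Section 5 concludes. All proofs are in the Appendix. Vector inequalities, minima and ceilings are componentwise, and $\ln^+u=\max\{0,\ln u\}$.

## 2 Problem Formulations

### 2.1 The Model and Its Scenario Tree

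There are $T$ stages and $M$ resources. In stage $t$ we observe an outcome $\xi_t$ from a finite set $\Xi_t$. Each $e\in\Xi_t$ specifies a nonempty polytope $Y_t(e)$ of nonnegative allocations, a nonnegative matrix $B_t(e)$ and a nonnegative cost vector $c_t(e)$. We omit the argument when it is $\xi_t$. Knowing $\xi_1,\dots,\xi_t$, a *policy* acquires capacity $x_t$ and chooses $y_t$ subject to
$$y_t\in Y_t,\qquad B_ty_t\le X_t:=\sum_{\tau\le t}x_\tau. \tag{1}$$
For deterministic maintenance costs $f_t\in\mathbb R^M_+$, its total cost is
$$G=\sum_{t=1}^T\big(f_t^\top X_t+c_t^\top y_t\big).$$
The *continuous model* has $x_t\in\mathbb R^M_+$, and the *integer model* has $x_t\in\mathbb Z^M_+$. Yu and Shen (2024) study the integer transportation case $Y_t(e)=\{y\ge0:A_ty=d_t(e)\}$, in which facilities serve the demands of customer sites.

Capacity acquired in stage $t$ has the effective price $F_t=\sum_{\tau\ge t}f_\tau$, so $F_1\ge\dots\ge F_T$. The *committed cost* after stage $t$ is
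$$G_t=\sum_{\tau\le t}\big(F_\tau^\top x_\tau+c_\tau^\top y_\tau\big)=\sum_{\tau<t}f_\tau^\top X_\tau+F_t^\top X_t+\sum_{\tau\le t}c_\tau^\top y_\tau. \tag{2}$$
It is nondecreasing in $t$, with $G_0=0$ and $G_T=G$. The *myopic cost* of an outcome is
$$m_t(e)=\min\{F_t^\top z+c_t(e)^\top y:\ y\in Y_t(e),\ B_t(e)y\le z\},$$
where $z$ has the same domain as $x_t$. A minimizer is a *myopic solution*. By (1) and (2), every policy satisfies
$$m_t(\xi_t)\le F_t^\top X_t+c_t^\top y_t\le G_t\le G. \tag{3}$$

A *node* $n$ is a history $(\xi_1,\dots,\xi_{t_n})$ of positive probability, and the root is the empty history. We write $G_n$ for the committed cost at $n$, including the decisions made there. A *continuation* of a policy at $n$ is any policy that makes the same decisions on the path up to and including $n$.

An instance is *stagewise independent* (SI) if the $\xi_t$ are independent. Its input lists the vectors $f_t$, the probabilities $p_t(e)=\mathbb P(\xi_t=e)>0$ and the LP data of each outcome, all rational. Every scenario then has probability at least $p_*=\prod_t\min_ep_t(e)$.

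### 2.2 Risk Measures and Universal Policies

For $\alpha\in(0,1]$, let $\mathrm{VaR}_\alpha(Z)=\min\{v:\mathbb P(Z\le v)\ge\alpha\}$. Let $\mathcal R$ be the class of functionals
$$\rho(Z)=\sup_{\varphi\in\Phi}\int_0^1\varphi(\alpha)\,\mathrm{VaR}_\alpha(Z)\,d\alpha, \tag{4}$$
where $\Phi$ is a nonempty set of nondecreasing probability densities on $(0,1)$. By the representation of Kusuoka (2001), these are the law-invariant coherent risk measures, defined as usual on bounded variables over an atomless space. They include the expectation, CVaR, mean-CVaR and the worst case. We write $\rho(Z\mid n)$ and $\mathrm{VaR}_\alpha(Z\mid n)$ for the values under the conditional law given $n$.

**Definition 1.** A policy with cost $G$ is *$\kappa$-universal* if, for every node $n$, every $\alpha\in(0,1]$ and every policy with cost $G'$,
$$\mathrm{VaR}_\alpha(G\mid n)\le\kappa(\alpha)\max\{G_n,\ \mathrm{VaR}_\alpha(G'\mid n)\}.$$

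At the root, $G_n=0$, so this is an approximation guarantee at all levels simultaneously. The competitor may be different at each level. For a continuation at $n$, we have $G'\ge G_n$ given $n$. Hence no change of course can improve the conditional $\alpha$-quantile of total cost by more than a factor $\kappa(\alpha)$. This is our meaning of approximate time consistency.

## 3 Value of Re-Planning in Risk-Averse Capacity Planning

This section allows arbitrary dependence between stages and applies to both the continuous and the integer model.

### 3.1 A Budget Rule for Re-Planning

A *fresh policy* at $n$ is a policy for the stages after $t_n$ that starts with no capacity. Let $\sigma_n(s)$ be the largest conditional probability, given $n$, with which a fresh policy can keep its cost at most $s$. The maximum is attained because there are finitely many scenarios. At the root we write $\sigma(s)$.

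**Lemma 1.** For every policy with cost $G'$, every node $n$ and every $s\ge0$, we have $\mathbb P(G'\le s\mid n)\le\sigma_n(s)$.

Suppose that a subroutine $\mathrm{Plan}(n,g)$ returns a fresh policy at $n$ that aims to stay within a budget $g$. We give each new plan a budget equal to the money already committed.

**Algorithm 1 (Re-planning).** Set $g=0$ and $\pi=\mathrm{Plan}(\text{root},0)$. In each stage $t$, observe the current node $n$ and proceed as follows.

1. If the committed cost of $\pi$ since its start, including its stage-$t$ decisions, is at most $g$, execute those decisions.
2. Otherwise execute a myopic solution, set $g=G_t$, and replace $\pi$ by $\mathrm{Plan}(n,g)$.

**Proposition 1.** Let $G$ be the cost of Algorithm 1. Fix a node $n$ and numbers $q\ge G_n$ and $C\ge1$. Suppose that, for every proper descendant $n'$ of $n$ and every $g\ge Cq$, the policy $\mathrm{Plan}(n',g)$ costs at most $g$ with conditional probability at least $\sigma_{n'}(q)$. Then every policy with cost $G'$ satisfies
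$$\mathbb P\big(G\le(4C+2)q\mid n\big)\ge\mathbb P(G'\le q\mid n).$$

**Theorem 1.** On every finite scenario tree, in both the continuous and the integer model, there is a 6-universal policy. In particular, $\rho(G\mid n)\le6\rho(G'\mid n)$ for every $\rho\in\mathcal R$, every node $n$ and every continuation at $n$ with cost $G'$.

Theorem 1 uses an exact subroutine and is an existence result. Section 4 supplies an efficient subroutine for continuous SI instances.

### 3.2 Limits on Universal Policies

Both examples have one customer site and two facilities, and one unit of capacity serves one unit of demand.

**Example 1 (Adaptivity and nonincreasing prices are needed).** Let $T=2$ and $\Gamma\ge2$. The only demand is one unit in stage 2, which occurs with probability $\Gamma^{-2}$. Facility 1 has price 1 in both stages and no service cost. Facility 2 has price 0 and service cost $\Gamma$. Waiting gives mean cost $\Gamma^{-2}$ and worst-case cost 1. A two-stage solution that fixes capacity $x$ at facility 1 has mean at least $x$ and worst case at least $\Gamma(1-x)$. It loses a factor of at least $\Gamma/2$ under one of the two measures.

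Now leave our model by raising the stage-2 price of facility 1 to $\Gamma$. The optimal mean is at most $1/\Gamma$, and the optimal worst case is at most 1. A multistage policy that buys $x$ in stage 1 obeys the same two lower bounds as before. So every multistage policy loses at least $\Gamma/2$ under one of the measures.

**Example 2 (A constant loss is unavoidable).** Let $T=3$, with a unit demand occurring independently in each stage with probability $0.1$. Facility 1 has price 2 throughout and no service cost. Facility 2 has price 0 and service cost 1. Using only facility 2 gives $\mathrm{VaR}_{0.95}=1$, and using only facility 1 gives $\mathrm{VaR}_1=2$.

For any policy, let $u_t$ be its capacity at facility 1 after $t$ consecutive demands, capped at 1. The scenario $(1,0,0)$ has probability $0.081>0.05$, so $\mathrm{VaR}_{0.95}\ge1+u_1$. The scenario $(1,1,1)$ costs at least $2u_3+\sum_t(1-u_t)\ge3-u_1$. The policy therefore loses at least $\max\{1+u_1,(3-u_1)/2\}\ge4/3$ at one of the two levels.

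## 4 Approximation Algorithms

Throughout this section, instances are SI, and capacity is continuous unless stated otherwise.

### 4.1 A Two-Stage Model with Spot Purchases

A *base plan* is a deterministic acquisition schedule $a=(a_1,\dots,a_T)\ge0$. In stage $t$ it buys $a_t$, and it chooses a spot purchase $z$ and an allocation $y$ by solving
$$w_t(a,e)=\min\Big\{F_t^\top z+c_t(e)^\top y:\ y\in Y_t(e),\ z\ge0,\ B_t(e)y\le z+\sum_{\tau\le t}a_\tau\Big\} \tag{5}$$
for $e=\xi_t$. Spot capacity is paid for until stage $T$, but later stages do not rely on it. A base plan is a feasible policy with cost
$$W(a)=\sum_tF_t^\top a_t+\sum_tw_t(a,\xi_t).$$
By independence, for $\theta>0$,
$$\Psi_\theta(a):=\ln\mathbb E\exp(\theta W(a))=\theta\sum_tF_t^\top a_t+\sum_t\ln\sum_{e\in\Xi_t}p_t(e)\exp(\theta w_t(a,e)). \tag{6}$$
Let the integer $D\ge1$ bound all coordinates of $B_t(e)y$ over all $t$, $e$ and $y\in Y_t(e)$, and put $\mathcal A=[0,D]^{MT}$. Minimizing (6) over $\mathcal A$ is a convex two-stage program of polynomial size.

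In the next proposition, a randomized policy may use a finitely valued seed that is independent of the outcomes.

**Proposition 2.** Consider a randomized policy with cost $G$. Suppose that it designates in each stage a part $0\le x'_t\le x_t$ of its purchase so that
$$B_ty_t\le x_t+\sum_{\tau<t}x'_\tau\quad\text{for all }t. \tag{7}$$
Let $K=\sum_tF_t^\top x'_t$. Then, for every $\theta>0$,
$$\min_{a\in\mathcal A}\Psi_\theta(a)\le\ln\mathbb E\exp(\theta(G+K)).$$

The choice $x'=x$ is always allowed and gives $K\le G$. However, a policy with a good quantile may have enormous exponential moments. The next proposition overcomes this by restarting the policy.

**Proposition 3.** Suppose that $m_t(e)\le s$ for all $t$ and $e$, and that some policy costs at most $s$ with probability $\gamma>0$. Then, for every $\theta>0$,
$$\min_{a\in\mathcal A}\Psi_\theta(a)\le2\theta s+\big(\exp(3\theta s)-1\big)\ln(1/\gamma).$$

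By (3), every policy exceeds $s$ once an outcome with $m_t(e)>s$ occurs. We can therefore condition such outcomes away without losing any success probability. This is why the confidence level need not be relaxed.

### 4.2 The Polynomial-Time Policy

The following subroutine generates base plans together with *certificates*, which are lower bounds on $\mathbb P(W(a)\le g)$. At a non-root node it is applied to the remaining stages. Put $\Lambda=\lceil\log_2(2/p_*)\rceil$ and $E_\mu=\{m_t(\xi_t)\le\mu\text{ for all }t\}$.

**Algorithm 2 (Plan for a budget $g\ge0$).**

1. Record $a=0$ with certificate $\mathbb P(E_0)$. If $g=0$, go to Step 3.
2. Consider each $\mu$ among the values $m_t(e)$ with $\mathbb P(E_\mu)>0$, and each $\theta=(10/9)^k/g$ with integer $k\ge0$ and $\theta g\le(3+2\Lambda)\Lambda$. Let $\Psi^\mu_\theta$ be (6) under the product law obtained by conditioning on $E_\mu$.
   - Find $a\in\mathcal A$ minimizing $\Psi^\mu_\theta$ within an additive error of $0.03$.
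   - Let $u=\min\{1,\max\{p_*/4,\ \exp(\Psi_\theta^\mu(a)-\theta g)\}\}$. Compute a rational $\hat\beta\in[u,\ u\exp(0.03)]$, and reset it to $0$ if $\hat\beta<p_*$.
   - Record $a$ with certificate $\mathbb P(E_\mu)(1-\hat\beta)$.
3. Return a recorded plan with the largest certificate, and call that certificate $\hat\sigma(g)$.

Define
$$C(\alpha)=9+5\ln^+\frac1{2\alpha}.$$
Thus $C(\alpha)=9$ for $\alpha\ge1/2$, and $\int_0^1C(\alpha)\,d\alpha=11.5$.

**Theorem 2.** For a continuous SI instance and a rational $g\ge0$, Algorithm 2 runs in polynomial time, and its output satisfies $\mathbb P(W(a)\le g)\ge\hat\sigma(g)$. Moreover, $\hat\sigma(g)\ge\sigma(q)$ whenever $q\ge0$ and $\alpha\in(0,1]$ satisfy $\sigma(q)\ge\alpha$ and $g\ge C(\alpha)q$.

Combining the two algorithms gives our main result.

**Theorem 3.** For continuous SI instances, Algorithm 1 with Algorithm 2 as its subroutine is a deterministic policy whose running time on every scenario is polynomial in the input length. It is $\kappa$-universal with
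$$\kappa(\alpha)=38+20\ln^+\frac1{2\alpha}.$$

**Corollary 1.** Consider an SI instance and let $\Delta=\sum_{t=1}^T\sum_{i=1}^Mf_{ti}$.

(i) In the continuous model, the policy of Theorem 3 satisfies $\rho(G\mid n)\le48\,\rho(G'\mid n)$ for every $\rho\in\mathcal R$, every node $n$ and every continuation at $n$ with cost $G'$.

(ii) In the integer model, simulate that policy and hold capacity $\lceil X_t\rceil$. The resulting cost $G^{\rm int}$ satisfies
$$\rho(G^{\rm int}\mid n)\le48\,\rho(G'\mid n)+\Delta,\qquad \mathrm{VaR}_\alpha(G^{\rm int}\mid n)\le\kappa(\alpha)\,\mathrm{VaR}_\alpha(G'\mid n)+\Delta$$
for all $\rho\in\mathcal R$, $\alpha$ and $n$, and every continuation of the rounded policy at $n$ with cost $G'$.

Every policy is a continuation at the root. The term $\Delta$ equals the additive error of Yu and Shen (2024). A purely multiplicative constant is impossible in polynomial time for the integer model unless P = NP, since its one-stage case contains set cover.

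**Remark 1.** ECRMs and nested measures are not determined by the law of $G$, so they lie outside $\mathcal R$. The mean-CVaR ECRM of Yu and Shen, with weights $\lambda_t$ and levels $\alpha_t$, lies between $\mathbb EG$ and $\omega\,\mathbb EG$, where $\omega=\max_t\{1-\lambda_t+\lambda_t/(1-\alpha_t)\}$. Corollary 1(i) therefore gives the parameter-dependent factor $48\omega$ for that objective.

### 4.3 Estimating the Multistage Optimum

Let $q^*(\alpha)$ and $z^{MS}_\rho$ be the optimal multistage values of $\mathrm{VaR}_\alpha(G)$ and $\rho(G)$.

**Corollary 2.** Given a continuous SI instance and a rational $\varepsilon\in(0,0.04]$, one can compute a finite distribution $\hat Z$, in time polynomial in the input length and $1/\varepsilon$, such that
$$q^*(\alpha)\le\mathrm{VaR}_\alpha(\hat Z)\le(1+\varepsilon)C(\alpha)q^*(\alpha),\qquad \tfrac1{12}\rho(\hat Z)\le z^{MS}_\rho\le6\rho(\hat Z)$$
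for all $\alpha\in(0,1]$ and $\rho\in\mathcal R$. For each given $\alpha\ge1/2$, the computation also yields a base plan that is a $9(1+\varepsilon)$-approximation for $\mathrm{VaR}_\alpha$.

Thus, once a two-stage value is known, its ratio to the multistage optimum is known within a constant factor without constructing the tree. Such estimates cannot be made arbitrarily accurate unless P = NP.

**Theorem 4.** For continuous SI instances, an LP of polynomial size estimates the optimal worst-case cost $q^*(1)$ within a factor 2. For every fixed $\varepsilon\in(0,1)$, estimating it within $2-\varepsilon$ is NP-hard, even in the transportation case. The same hardness holds for optimal $\mathrm{VaR}_\alpha$ and $\mathrm{CVaR}_\alpha$ when $\alpha$ is part of the input.

## 5 Conclusion

With divisible capacity and independent stages, a sequence of convex two-stage models achieves the multistage optimum within a constant factor. One policy does so for all upper quantiles, all law-invariant coherent measures and all nodes. Integer capacity adds only the rounding term $\Delta$.

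Our results are theoretical, and we have not optimized the constants. For continuous SI instances, the best simultaneous factor over $\alpha\ge1/2$ lies between $4/3$ and 6, and we reach 38 in polynomial time. We also leave open whether a polynomial-time universal policy with a constant factor exists for Markovian demand, since Propositions 2 and 3 both use independence.

## Appendix: Proofs

### Proof of Lemma 1

If $n$ is a leaf, then $\sigma_n(s)=1$. Otherwise let $t=t_n$, and let $X_t$ be the given policy's capacity at $n$. Define a fresh policy that imitates the given policy and additionally buys $X_t$ in stage $t+1$. It is feasible. Its cost is at most $G'$ in every scenario through $n$, because $F_{t+1}^\top X_t\le F_t^\top X_t\le G'_t$. ∎

### Proof of Proposition 1

Algorithm 1 is feasible, since it either uses a myopic solution or follows a fresh policy whose earlier purchases have all been made. At the root and after each stage,
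$$g\le G_t\le2g. \tag{8}$$

Condition on $n$. Let $\tau$ be the first stage after $t_n$ in which the algorithm re-plans with a new budget of at least $Cq$, and let $\tau=\infty$ if there is none. The budget at $n$ is at most $G_n\le Cq$. Hence every budget in force from $n$ until the re-planning in stage $\tau$ is at most $Cq$. On $\{\tau=\infty\}$, inequality (8) gives $G\le2Cq$.

The event $\{\tau<\infty\}$ is the disjoint union of the nodes $n'$ at which this re-planning occurs. Consider one with $\mathbb P(G'\le q\mid n')>0$. By (3), $m_\tau(\xi_\tau)\le q$. The new budget therefore satisfies
$$Cq\le g=G_{\tau-1}+m_\tau(\xi_\tau)\le(2C+1)q.$$
By the hypothesis and Lemma 1, the new plan costs at most $g$ with conditional probability at least $\mathbb P(G'\le q\mid n')$. In that case it is never abandoned, so $G\le2g\le(4C+2)q$. Summing over the nodes $n'$ and adding the event $\{\tau=\infty\}$ proves the claim. ∎

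### Proof of Theorem 1

Let $\mathrm{Plan}(n',g)$ attain $\sigma_{n'}(g)$. Since $\sigma_{n'}$ is nondecreasing, Proposition 1 applies with $C=1$. Taking $q=\max\{G_n,\mathrm{VaR}_\alpha(G'\mid n)\}$ gives $\mathbb P(G\le6q\mid n)\ge\alpha$. The statement about $\rho$ follows from (4). ∎

### Proof of Proposition 2

We use the Gibbs variational formula on a finite space,
$$\ln\mathbb E_P\exp(Z)=\max_Q\{\mathbb E_QZ-\mathrm{KL}(Q\|P)\}, \tag{9}$$
where KL is relative entropy. Let $\nu=(\nu_1,\dots,\nu_T)$ consist of probability vectors on the sets $\Xi_t$. Write $\mathbb E_\nu$ for the expectation when the outcomes are independent with these laws and the independent seed keeps its original law. Put
$$\mathcal L(a,\nu)=\theta\,\mathbb E_\nu W(a)-\sum_t\mathrm{KL}(\nu_t\|p_t).$$
Applying (9) to each stage in (6) gives $\Psi_\theta(a)=\max_\nu\mathcal L(a,\nu)$.

Each term of $W(a)$ depends on at most one outcome, so $\mathbb E_\nu W(a)$ is jointly affine in $\nu$. Each $w_t(\cdot,e)$ is convex and continuous. Thus $\mathcal L$ is continuous, convex in $a$ and concave in $\nu$, on compact convex sets. The minimax theorem (Sion, 1958) gives
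$$\min_{a\in\mathcal A}\Psi_\theta(a)=\max_\nu\min_{a\in\mathcal A}\mathcal L(a,\nu). \tag{10}$$

Fix $\nu$ and set $a_t=\min\{\mathbb E_\nu x'_t,\ D\mathbf 1\}$. For $e$ with $\nu_t(e)>0$, set
$$\bar y=\mathbb E_\nu[y_t\mid\xi_t=e],\qquad \bar z=\mathbb E_\nu[x_t\mid\xi_t=e].$$
Convexity gives $\bar y\in Y_t(e)$. For $\tau<t$, the variable $x'_\tau$ is independent of $\xi_t$, so (7) yields
$$B_t(e)\bar y\le\bar z+\sum_{\tau<t}\mathbb E_\nu x'_\tau.$$
This remains true with $a_\tau$ in place of $\mathbb E_\nu x'_\tau$, because in any coordinate affected by the cap the right side is still at least $D$. Hence $(\bar z,\bar y)$ is feasible in (5), and
$$w_t(a,e)\le\mathbb E_\nu[F_t^\top x_t+c_t^\top y_t\mid\xi_t=e].$$
Averaging over $e$ and summing over $t$ gives $\mathbb E_\nu W(a)\le\mathbb E_\nu(G+K)$.

The joint law of outcomes and seed has relative entropy $\sum_t\mathrm{KL}(\nu_t\|p_t)$ with respect to the original joint law. By (9), $\mathcal L(a,\nu)\le\ln\mathbb E\exp(\theta(G+K))$. Now apply (10). ∎

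### Proof of Proposition 3

For a history $h$ of length $t$, let $x_t^\circ(h)$, $y_t^\circ(h)$, $X_t^\circ(h)$ and $G_t^\circ(h)$ be the decisions, capacity and committed cost of the given policy. Put
$$S_t=\{h:G_t^\circ(h)\le s\},\qquad \gamma_t=\mathbb P(S_t).$$
Then $S_t\subseteq S_{t-1}\times\Xi_t$, $\gamma_0=1$ and $\gamma_T=\gamma$.

*The restarted policy.* Its seed consists of independent histories $\tilde H_t\sim\mathbb P(\cdot\mid S_t)$ for $t=1,\dots,T$. It maintains a simulated history $H_t\in S_t$, starting from the empty history.

- If $(H_{t-1},\xi_t)\in S_t$, set $I_t=0$ and $H_t=(H_{t-1},\xi_t)$. Choose $x_t=x'_t=x^\circ_t(H_t)$ and $y_t=y_t^\circ(H_t)$.
- Otherwise *restart*: set $I_t=1$ and $H_t=\tilde H_t$. Let $(z,y_t)$ be a myopic solution for $\xi_t$. Choose $x'_t=X^\circ_t(H_t)$ and $x_t=x'_t+z$.

By induction, $\sum_{\tau\le t}x'_\tau\ge X_t^\circ(H_t)$. This gives (7) in the first case. In the second case, (7) holds because $B_ty_t\le z$. In particular, the policy is feasible.

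*Its cost.* Let $R_t=\sum_{\tau\le t}I_\tau$ and $R=R_T$. Let $J_t$ be the committed cost excluding the myopic solutions. We claim that
$$J_t\le sR_t+G_t^\circ(H_t).$$
Without a restart, both sides increase equally. At a restart, (3) and $H_{t-1}\in S_{t-1}$ give
$$J_t\le sR_{t-1}+G^\circ_{t-1}(H_{t-1})+F_t^\top X_t^\circ(H_t)\le sR_t+G_t^\circ(H_t).$$
Thus $K\le J_T\le s(1+R)$. Each myopic solution costs at most $s$, so $G\le s(1+2R)$. Therefore
$$G+K\le s(2+3R). \tag{11}$$

*The number of restarts.* We show by induction that, conditionally on $I_1,\dots,I_t$, the history $H_t$ has law $\mathbb P(\cdot\mid S_t)$. Suppose this holds for $t-1$. By stagewise independence, $(H_{t-1},\xi_t)$ has conditional law $\mathbb P(\cdot\mid S_{t-1}\times\Xi_t)$. Hence
$$\mathbb P(I_t=1\mid I_1,\dots,I_{t-1})=r_t:=1-\gamma_t/\gamma_{t-1}.$$
Conditioning further on $I_t=0$ gives the law $\mathbb P(\cdot\mid S_t)$. Given $I_t=1$, the history $H_t=\tilde H_t$ has that law by construction. This completes the induction.

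It follows that the $I_t$ are independent, and $\sum_tr_t\le-\sum_t\ln(1-r_t)=\ln(1/\gamma)$. Consequently,
$$\ln\mathbb E\exp(3\theta sR)=\sum_t\ln\big(1+r_t(\exp(3\theta s)-1)\big)\le\big(\exp(3\theta s)-1\big)\ln(1/\gamma).$$
Combine this with (11) and Proposition 2. ∎

### Proof of Theorem 2

*The certificates are valid.* On $E_0$ we have $W(0)=0$. In Step 2, Markov's inequality gives $\mathbb P(W(a)>g\mid E_\mu)\le u$. Every scenario in $E_\mu$ has conditional probability at least $p_*$, so an upper bound below $p_*$ means that this probability is zero. Hence $\mathbb P(W(a)\le g)\ge\mathbb P(E_\mu)(1-\hat\beta)$.

*One certificate is large.* If $g=0$, then $q=0$, and (3) gives $\sigma(0)\le\mathbb P(E_0)$.

Let $g>0$. Since $\sigma(q)>0$ implies $\sigma(q)\ge p_*$, and $C(\cdot)$ is nonincreasing, we may assume $\alpha\ge p_*$. Write $C=C(\alpha)\le9+5\Lambda$ and $s=g/C\ge q$. Take a policy with $\mathbb P(G\le s)=\sigma(s)$. Let $\mu$ be the largest value $m_t(e)$ that is at most $s$. By (3), $\mu$ exists and $\{G\le s\}\subseteq E_\mu$.

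Conditioned on $E_\mu$, the instance is SI and all its myopic costs are at most $s$. The policy stays within $s$ with conditional probability $\gamma=\sigma(s)/\mathbb P(E_\mu)\ge\alpha$. The number $\beta=1-\gamma$ is either zero or at least $p_*$. Put
$$\bar\beta=\min\{1/2,\max\{\beta,p_*/2\}\},\qquad L=\ln(1/\bar\beta)\in[\ln2,\Lambda].$$
The interval $[0.3CL,\ CL/3]$ lies in $[1,(3+2\Lambda)\Lambda]$, and its endpoints have ratio $10/9$. So Step 2 tries a value $\theta$ with $0.9L\le3\theta s\le L$. For this value, Proposition 3 gives
$$\min_{a\in\mathcal A}\Psi_\theta^\mu(a)-\theta g\le-0.3(C-2)L+(1/\bar\beta-1)\ln(1/\gamma). \tag{12}$$
The right side is at most $-1.1L$, as the following three cases show.

- If $\beta=0$, the last term vanishes, and $0.3(C-2)\ge2.1$.
- If $0<\beta\le1/2$, then $\bar\beta=\beta$. The function $-\beta\ln\beta+(1-\beta)\ln(1-\beta)$ is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. Dividing by $\beta$ shows that the last term of (12) is at most $L$.
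- If $\beta>1/2$, then $L=\ln2$ and $\alpha\le\gamma<1/2$. With $v=\ln(1/(2\alpha))>0$, the right side is at most $-(2.1+1.5v)\ln2+\ln2+v$. This is at most $-1.1\ln2$, since $1.5\ln2>1$.

Since $0.1L\ge0.1\ln2>0.06$, the two numerical errors of $0.03$ give
$$\hat\beta\le\max\{\exp(0.03)\,p_*/4,\ \exp(-1.1L+0.06)\}\le\bar\beta.$$
If $\beta>0$, then $\bar\beta\le\beta$. If $\beta=0$, then $\bar\beta=p_*/2$, and $\hat\beta$ is reset to zero. In both cases the certificate is at least $\mathbb P(E_\mu)(1-\beta)=\sigma(s)\ge\sigma(q)$.

*Running time.* There are polynomially many pairs $(\mu,\theta)$, and $D$ is found by linear programming. Formula (5) defines a finite convex function on all of $\mathbb R^{MT}$. Any reduction of the base can be offset by a spot purchase, so
$$|w_t(a,e)-w_t(a',e)|\le F_t^\top\sum_{\tau\le t}|a_\tau-a'_\tau|.$$
Thus $\Psi^\mu_\theta$ is convex and is $2\theta T^2\|F_1\|_1$-Lipschitz in the maximum norm. It can be evaluated to any number of bits in polynomial time, by solving the LPs (5) and subtracting the largest exponent in each sum of (6).

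The ellipsoid method minimizes such a function over a rational box, to additive error $\delta$, in time polynomial in the encoding length and $\log(1/\delta)$ (Grötschel et al., 1988, Theorem 4.3.13). We project its output onto $\mathcal A$ and round down to a dyadic grid. By the Lipschitz bound, a mesh of polynomial bit length keeps the total error below $0.03$. The required mesh depends on $g$ only through an upper bound on $\theta$. ∎

### Proof of Theorem 3

Fix $n$, $\alpha$ and a policy with cost $G'$. Put $q=\max\{G_n,\mathrm{VaR}_\alpha(G'\mid n)\}$, so that $\mathbb P(G'\le q\mid n)\ge\alpha$. In each later stage, some descendant $n'$ of $n$ then has $\mathbb P(G'\le q\mid n')\ge\alpha$, and Lemma 1 gives $\sigma_{n'}(q)\ge\alpha$. Under stagewise independence, $\sigma_{n'}$ depends only on the stage of $n'$. So $\sigma_{n'}(q)\ge\alpha$ for every descendant.

Theorem 2 now verifies the hypothesis of Proposition 1 with $C=C(\alpha)$. At a leaf the hypothesis is trivial. Therefore $\mathrm{VaR}_\alpha(G\mid n)\le(4C(\alpha)+2)q=\kappa(\alpha)q$.

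There are at most $T+1$ calls to Algorithm 2. It remains to check that the bit lengths do not compound. If all myopic costs vanish, the initial plan costs zero and is never abandoned. Otherwise, let $\underline m$ be the least positive myopic cost. The initial plan is $a=0$, and it is abandoned only at a positive myopic cost. Budgets never decrease, so all later budgets are at least $\underline m$.

Hence $\theta\le(3+2\Lambda)\Lambda/\underline m$ in every call, with $\Lambda$ taken from the full instance, and one dyadic grid of polynomial bit length serves all calls. Every executed decision is then built from a grid point and a basic solution of an LP whose size is bounded by a fixed polynomial. Each budget is a sum of at most $T$ corresponding stage costs, so it also has polynomial bit length. ∎

### Proof of Corollary 1

Suppose that $G'\ge G_n$ given $n$. For $\varphi\in\Phi$, the function $\varphi(\alpha)\mathrm{VaR}_\alpha(G'\mid n)$ is nonnegative and nondecreasing, while $\kappa$ is nonincreasing. Theorem 3 and Chebyshev's integral inequality give
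$$\int_0^1\varphi(\alpha)\mathrm{VaR}_\alpha(G\mid n)\,d\alpha\le\int_0^1\kappa(\alpha)\,d\alpha\cdot\int_0^1\varphi(\alpha)\mathrm{VaR}_\alpha(G'\mid n)\,d\alpha.$$
Since $\int_0^1\kappa=48$, taking the supremum over $\Phi$ proves (i).

The capacities $\lceil X_t\rceil$ are nondecreasing and feasible, and $G^{\rm int}\le G+\Delta$ in every scenario. By the second expression in (2), $G_n^{\rm int}\ge G_n$. An integer continuation is therefore a policy of the continuous model with $G'\ge G_n$ given $n$. The preceding argument and Theorem 3 prove (ii). ∎

### Proof of Corollary 2

If all myopic costs vanish, take $\hat Z=0$. Otherwise let $\underline m$ be as above and put $\overline m=\sum_t\max_em_t(e)$.

The value $q^*(\alpha)$ is attained, since minimizing the largest cost over a fixed set of scenarios is an LP. The plan $a=0$ shows that $q^*(\alpha)\le\overline m$. If $q^*(\alpha)<\underline m$, then (3) gives $\mathbb P(E_0)\ge\alpha$, and hence $q^*(\alpha)=0$.

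Run Algorithm 2 for $g=0$ and for $g=(1+\varepsilon)^j\underline m$, $j=0,1,\dots$, up to the first value that is at least $9\overline m$. At that value, $\hat\sigma(g)=1$ by Theorem 2. Let $\hat q(\alpha)$ be the least tested $g$ with $\hat\sigma(g)\ge\alpha$. This is the quantile function of a finite distribution $\hat Z$.

The plan returned at $g=\hat q(\alpha)$ has $\mathrm{VaR}_\alpha\le\hat q(\alpha)$, so $q^*(\alpha)\le\hat q(\alpha)$. By Theorem 2, every tested $g\ge C(\alpha)q^*(\alpha)$ has $\hat\sigma(g)\ge\alpha$. The choice of the grid then gives $\hat q(\alpha)\le(1+\varepsilon)C(\alpha)q^*(\alpha)$.

For every policy with cost $G'$, Chebyshev's integral inequality now yields $\rho(\hat Z)\le11.5(1+\varepsilon)\rho(G')\le12\rho(G')$. Conversely, the policy of Theorem 1 has $\mathrm{VaR}_\alpha(G)\le6q^*(\alpha)\le6\hat q(\alpha)$ for all $\alpha$. Hence $z_\rho^{MS}\le6\rho(\hat Z)$. ∎

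### Proof of Theorem 4

*The estimate.* The worst-case cost of a base plan is
$$\overline W(a)=\sum_tF_t^\top a_t+\sum_t\max_ew_t(a,e).$$
Minimizing it over $\mathcal A$ is an LP of polynomial size, whose value is at least $q^*(1)$. We have $\Psi_\theta(a)\ge\theta\overline W(a)+\ln p_*$. Proposition 2, applied to a worst-case optimal policy with $x'=x$, gives $\min_a\Psi_\theta(a)\le2\theta q^*(1)$. Letting $\theta\to\infty$ yields $\min_a\overline W(a)\le2q^*(1)$.

*Hardness.* A label cover instance consists of a biregular bipartite graph on $U\cup V$, with degrees $d_U$ and $d_V$, finite label sets, and a map $\pi_{uv}$ from labels of $u$ to labels of $v$ for each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For every fixed rational $\eta\in(0,1)$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than an $\eta^2$ fraction. The label sets have constant size (Arora et al., 1998; Raz, 1998; for regularity, Feige, 1998).

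Create a facility $(u,i)$ of price 1 for each label $i$ of $u$, and a facility $v$ of price $1/d_U$ for each $v\in V$. Prices are made constant in time by charging maintenance only in stage $T$. One unit of capacity serves one unit of demand. There are two kinds of sites.

- Site $(u,i)$ is compatible only with facility $(u,i)$.
- Site $(v,j)$, for each label $j$ of $v$, is compatible with facility $v$ and with every facility $(u,i)$ such that $uv$ is an edge and $\pi_{uv}(i)\ne j$.

The unit service cost is 0 for compatible pairs and 1 otherwise. First there is one stage for each $u$, with a unit demand at site $(u,\ell(u))$, where the labels $\ell(u)$ are independent and uniform. Then there is one stage for each site $(v,j)$, with deterministic demand $(1-\eta)d_V$ at that site.

Suppose that $\ell$ satisfies all edges, and run any policy on the corresponding scenario. Start from its final capacities. Add all demand served incompatibly at a site $(u,i)$ or $(v,j)$ to the capacity of facility $(u,i)$ or $v$, respectively. All prices are at most 1, so the resulting vector $\bar X$ has price at most $G$. Facility $(u,\ell(u))$ is incompatible with site $(v,\ell(v))$. Therefore
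$$\bar X_{u,\ell(u)}\ge1,\qquad \bar X_v+\sum_{u\sim v}\sum_{i\ne\ell(u)}\bar X_{u,i}\ge(1-\eta)d_V.$$
Sum the first inequalities over $u$. Sum the second over $v$ and divide by $d_U$. Since $|V|d_V=|U|d_U$, adding the two results gives $G\ge(2-\eta)|U|$.

Now suppose that no labeling satisfies more than an $\eta^2$ fraction of the edges. Buy one unit of $(u,\ell(u))$ when its demand occurs. After these stages, call $v$ *heavy* if more than $\eta d_V$ of its neighbors project to a common label. Assigning each heavy vertex such a label shows that at most $\eta|V|$ vertices are heavy. Buy $d_V$ units of facility $v$ for each heavy $v$, at a total cost of at most $\eta|U|$. Every site $(v,j)$ now has at least $(1-\eta)d_V$ compatible units. So $G\le(1+\eta)|U|$ in every scenario.

The ratio $(2-\eta)/(1+\eta)$ tends to 2 as $\eta\to0$. Finally, for $\alpha=1-p_*/2$, which has polynomial bit length, both $\mathrm{VaR}_\alpha$ and $\mathrm{CVaR}_\alpha$ equal the worst-case cost. ∎
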